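# One, two or many events: the price of dimension for the baseline function in the Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the cost of high-dimensional covariates for estimating the baseline function of a Cox model depends on the maximal number $m$ of events recorded per individual. There are three regimes: $m=1$, $2\le m<\infty$ and $m=\infty$. With $p$ centered covariates, $s$ of them active, root-$n$ estimation of the cumulative baseline function requires $s\log p\lesssim\sqrt n$ when $m=1$. For $m\ge2$, it is possible if and only if $s\log p\lesssim n^{1-\eta}$ for some $\eta>0$. When $s\log p=n/(\log n)^\theta$, we find the exact minimax exponents, which differ for bounded and unbounded counting processes. For $m\geq2$ the baseline function remains consistently estimable in every dimension, and we find the sharp logarithmic asymptotics of the worst-case risk. The lower bounds assume $p\ge\max(n,s^3)$.

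*Keywords:* Cox model; Baseline function; Recurrent events; High-dimensional covariates; Non-asymptotic bounds; Minimax rates; Polynomial approximation.

## 1 Introduction

In the model of Cox (1972), extended to recurrent events by Andersen and Gill (1982), an individual with covariates $Z\in\mathbb R^p$ experiences events with intensity
$$\lambda_0(t,Z)=\alpha_0(t)\exp(\beta_0^TZ).\tag{1}$$
Both the regression parameter $\beta_0$ and the baseline function $\alpha_0$ are unknown. We take the covariates to be centered, so that $\alpha_0$ is the intensity at the average covariate value. There are $n\le p$ individuals, $\beta_0$ has at most $s$ nonzero coordinates, and we put
$$\delta=\frac{s\log p}{n}.$$

The Lasso estimator of $\beta_0$ was analyzed by Huang et al. (2013). Guilloux, Lemler and Taupin (2015a) plug it into the kernel estimator of $\alpha_0$ due to Ramlau-Hansen (1983), and select the bandwidth by the method of Goldenshluger and Lepski (2011). Their oracle inequality has a remainder of order $\delta$, for fixed $s$ and up to logarithms. A model selection counterpart is given in Guilloux, Lemler and Taupin (2015b). For a single event per individual, Fang, Ning and Liu (2017) remove the first-order bias and obtain confidence intervals for the cumulative baseline function, under conditions that imply $s\log p=o(\sqrt n)$.

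Guilloux, Lemler and Taupin (2015a) prove two oracle inequalities, one for bounded and one for unbounded counting processes. The remainder has the same order in both, and they regard a loss due to the dimension as unavoidable. This suggests a question that, to our knowledge, has not been considered: *does the price of dimension depend on how many events can be recorded for each individual?*

We show that it does. Suppose that observation stops at the $m$-th event and that $\delta=(\log n)^{-\theta}$, so that a remainder of order $\delta$ or $\delta^2$ decreases only logarithmically. Up to factors $n^{o(1)}$ in the last two columns, the minimax squared risk for the cumulative baseline function is as follows.

| Covariates | $m=1$ | $2\le m<\infty$ | $m=\infty$ |
|---|---|---|---|
| bounded, $s$ fixed | $\gtrsim(\log n)^{-2\theta}$ | $n^{-\theta/(\theta+2)}$ | $n^{-\theta/(\theta+1)}$ |
| sub-Gaussian, $s\le p^{1/3}$, $\theta>1$ | $\gtrsim(\log n)^{-2\theta}$ | $n^{-(\theta-1)/(\theta+1)}$ | $n^{-(\theta-1)/\theta}$ |

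A second event turns a logarithmic rate into a polynomial one. Any fixed number of further events leaves the exponent unchanged, whereas removing the cap improves it again. We deduce the threshold up to which $\alpha_0$ can be estimated at the usual nonparametric rate.

The idea is to separate the shape of $\alpha_0$ from its level. The shape is estimated without the covariates, by a conditioning argument familiar from recurrent event analysis (Wang, Qin and Chiang, 2001; see also Honoré, 1993, on identification from repeated spells). The level is the mean logarithm of the individual intensities. We estimate it by polynomial approximation around a Lasso prediction.

At a fixed degree, this correction is a form of the higher-order orthogonality of Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans and Weidner (2024). Here the degree grows with $n$, and the growth of the variance with the degree separates the last two columns of the table. The pairing of polynomial approximation with moment matching comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). For Poisson mixtures without covariates, see Roueff and Rydén (2005) and Ali (2026). The latter obtains a sharp logarithmic exponent for another functional and is the closest precedent for the case $m=\infty$ of Theorem 4.3. Our lower bounds also use sparse priors as in Ingster, Tsybakov and Verzelen (2010), and a hidden non-Gaussian direction as in Diakonikolas, Kane and Stewart (2017).

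Section 2 sets out the model and Section 3 constructs the estimator. Section 4 states the upper and lower bounds, and Section 5 derives the rates. The proofs of the bounds are in Section 6.

## 2 Notations and preliminaries

### 2.1 Framework with counting processes

The study period is $[0,1]$. Individual $i$ has covariates $Z_i$, a follow-up time $\tau_i$ and an event process $N_i^*$.

**Assumption 2.1.** The triples $(Z_i,\tau_i,N_i^*)$, $i=1,\dots,n$, are i.i.d. Given $(Z_i,\tau_i)$, the process $N_i^*$ is Poisson with intensity (1).

For a fixed $m\in\{1,2,\dots,\infty\}$, we observe $Z_i$ and
$$N_i(t)=N_i^*(t\wedge\tau_i)\wedge m,\qquad Y_i(t)=\mathbf 1\{t\le\tau_i,\ N_i(t-)<m\},\qquad t\in[0,1].$$
Then $N_i$ has the multiplicative intensity $\alpha_0(t)e^{\beta_0^TZ_i}Y_i(t)$. Right-censored survival data correspond to $m=1$, and unbounded counting processes to $m=\infty$.

**Assumption 2.2.** For known constants $L\ge2$, $b>0$ and $\tau_*,\pi_*\in(0,1]$:

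1. $1/L\le\alpha_0\le L$ on $[0,1]$;
2. $\tau_*\le\tau_i\le1$ almost surely, and $\mathbb P(\tau_i=1)\ge\pi_*$;
3. $\mathbb E[Z]=0$, and $|\beta_0^TZ|\le b$ almost surely.

The follow-up time may depend on the covariates in an arbitrary, unknown way. The centering, the minimal follow-up and the lower bound on $\alpha_0$ are not assumed by Guilloux, Lemler and Taupin (2015a). Their bounds on the covariates and on $|\beta_0|_1$ imply a bound on $\beta_0^TZ$.

**Assumption 2.3.** The vector $\beta_0$ has at most $s\ge1$ nonzero coordinates, and $\mathbb E(v^TZ)^2\ge|v|_2^2/2$ for all $v\in\mathbb R^p$. For a constant $B\ge4$, we work in one of two settings.

- **(B)** $|Z_j|\le B$ for every coordinate $j$, and $s$ is fixed.
- **(SG)** $(\mathbb E|v^TZ|^l)^{1/l}\le B\sqrt l\,|v|_2$ for all $v$ and $l\ge1$, and $s$ may grow with $n$.

### 2.2 Notations

We write $|\cdot|_q$ for norms of vectors, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for norms of functions on $[0,1]$. Set
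$$\kappa=\begin{cases}2&\text{if }2\le m<\infty,\\1&\text{if }m=\infty,\end{cases}\qquad\qquad\nu=\begin{cases}0&\text{under (B)},\\1&\text{under (SG)}.\end{cases}$$
Positive constants $c,C$ may change from line to line. They depend only on $L,b,\tau_*,\pi_*,B,m$, on the smoothness $\gamma$ introduced below, and, under (B) only, on $s$. They never depend on the order $k$ of the estimator. Throughout, $p\ge n\ge4$.

Let $A_0(t)=\int_0^t\alpha_0$. The *shape* of the baseline function is the density $f=\alpha_0/A_0(1)$, with distribution function $F$. Its *level* is $a=\log A_0(\tau_*)$. Given $Z_i$, the mean number of events on $[0,\tau_*]$ is $\Lambda_i=\exp(a+\beta_0^TZ_i)$. We have
$$\alpha_0=\frac{e^af}{F(\tau_*)},\qquad a=\mathbb E[\log\Lambda_i],\qquad|\log\Lambda_i|\le M:=b+\log(L/\tau_*).\tag{2}$$

The projection of $x$ on $[-M,M]$ is denoted by $[x]_M$. We split the sample into $I_1=\{1,\dots,\lfloor n/2\rfloor\}$ and its complement $I_2$.

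## 3 Estimation procedure

In this section $m\ge2$. We first estimate the regression parameter, then the shape and the level.

### 3.1 Preliminary estimation of $\beta_0$

Put $\bar Z_i=(1,Z_i)$, $\bar\beta_0=(a,\beta_0)$ and $D_i=\mathbf 1\{N_i(\tau_*)\ge1\}$. The convex function $G(x)=\int_0^x(1-\exp(-e^y))\,dy$ satisfies $\mathbb E[D_i\mid Z_i]=G'(\bar\beta_0^T\bar Z_i)$. We use the Lasso estimator
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^{p+1}}\Big\{\frac1{|I_1|}\sum_{i\in I_1}\big(G(\beta^T\bar Z_i)-D_i\beta^T\bar Z_i\big)+\Gamma|\beta|_1\Big\},\qquad\Gamma=K\sqrt{\frac{\log p}n},\tag{3}$$
where $K$ is a sufficiently large constant.

**Proposition 3.1.** *Under Assumptions 2.1–2.3, there is a constant $\delta_0>0$ such that, if $\delta\le\delta_0$, then with probability at least $1-1/n$,*
$$|\hat\beta-\bar\beta_0|_2\le C\sqrt\delta\qquad\text{and}\qquad|\hat\beta-\bar\beta_0|_1\le C\sqrt{s\delta}.$$

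### 3.2 Estimation of $\alpha_0$

#### 3.2.1 The shape

Let $T_i$ be the first jump time of $N_i^*$, and let
$$\mathcal S=\{i:\ Y_i(1)=1,\ N_i(1)=1\}.$$
Since $m\ge2$, these are the individuals with $\tau_i=1$ and $N_i^*(1)=1$. A Poisson process conditioned to have one point places it according to its normalized intensity. Hence, given $\mathcal S$, the times $(T_i)_{i\in\mathcal S}$ are i.i.d. with density $f$, whatever the covariates.

Let $\hat F$ be their empirical distribution function. Let $\hat f$ be any density estimator computed from them, truncated to $[0,L^2]$. One may take a kernel estimator with the Goldenshluger and Lepski bandwidth. If $\mathcal S$ is empty, set $\hat f=1$ and $\hat F(t)=t$. Finally, put $\hat F_*=\max\{\hat F(\tau_*),\tau_*/L^2\}$.

#### 3.2.2 The level

Consider a center $\lambda\in[e^{-M},e^M]$ and a polynomial $P(x)=\sum_{j<k}c_j(x-\lambda)^j$. We estimate $P(\Lambda_i)$ by a statistic $\hat\Phi_i(P,\lambda)$, defined as follows.

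If $m=\infty$, expand $P$ in monomials and replace each $x^l$ by the falling factorial $(N)_l=N(N-1)\cdots(N-l+1)$, where $N=N_i(\tau_*)$.

If $2\le m<\infty$, high factorial moments are not observed, so we use the time of the first event. Let $\psi$ be the unique polynomial of degree less than $2k$ with
$$\int_0^1v^j\psi(v)\,dv=\begin{cases}(-1)^jj!\,c_j,&0\le j<k,\\0,&k\le j<2k,\end{cases}\tag{4}$$
and put
$$\hat\Phi_i(P,\lambda)=\int_0^{\hat V_i}\psi(v)e^{\lambda v}\,dv,\qquad\hat V_i=\frac{\hat F(T_i\wedge\tau_*)}{\hat F_*}.$$

Given centers $\lambda_i$ and polynomials $P_i$ for a half-sample $I$, the level is estimated by
$$\hat a=\Big[\frac1{|I|}\sum_{i\in I}\hat\Phi_i(P_i,\lambda_i)\Big]_M.\tag{5}$$
Following (2), we then set
$$\hat\alpha=e^{\hat a}\hat f/\hat F_*,\qquad\hat A=e^{\hat a}\hat F/\hat F_*.\tag{6}$$

The *estimators of order $k$*, denoted by $\hat\alpha_k$ and $\hat A_k$, use $I=I_2$ and the Taylor polynomials of the logarithm at the Lasso predictions:
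$$\lambda_i=\exp\big([\hat\beta^T\bar Z_i]_M\big),\qquad P_i(x)=\log\lambda_i+\sum_{j=1}^{k-1}\frac{(-1)^{j+1}}{j}\Big(\frac{x-\lambda_i}{\lambda_i}\Big)^j.$$

## 4 Non-asymptotic bounds for the baseline function

Let $\mathcal M_l(f)$ be the mean integrated squared error of the chosen density estimator on $l$ i.i.d. observations from $f$.

**Theorem 4.1.** *Let $m\ge2$. Under Assumptions 2.1–2.3, for every $k\ge1$,*
$$\mathbb E\|\hat\alpha_k-\alpha_0\|_2^2\le C\max_{cn\le l\le n}\mathcal M_l(f)+C^k\Big\{(k^\nu\delta)^k+\frac{k^{\kappa k}}n\Big\},$$
$$\mathbb E\|\hat A_k-A_0\|_\infty^2\le C^k\Big\{(k^\nu\delta)^k+\frac{k^{\kappa k}}n\Big\}.$$

The term $\mathcal M_l(f)$ does not involve the covariates. Any oracle inequality for bandwidth selection in density estimation therefore transfers to $\alpha_0$. For fixed $k$, the remainder is of order $\delta^k+1/n$, in place of $\delta$ for the plug-in estimator.

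We now turn to lower bounds. Fix $\gamma>0$ and let $l_\gamma=\lceil\gamma\rceil-1$. Call a baseline function *admissible* if it takes values in $[1/L,L]$, its derivatives up to order $l_\gamma$ are bounded by $L$, and its derivative of order $l_\gamma$ is $(\gamma-l_\gamma)$-Hölder with constant $L$. Define
$$\mathcal R_n=\inf_{\tilde\alpha}\sup\mathbb E\|\tilde\alpha-\alpha_0\|_2^2,\qquad\mathcal R_n^A=\inf_{\tilde A}\sup\mathbb E\|\tilde A-A_0\|_\infty^2.$$
The suprema run over all laws with admissible $\alpha_0$ that satisfy Assumptions 2.1–2.3 in the chosen setting. Integrating an estimator of $\alpha_0$ shows that $\mathcal R_n^A\le\mathcal R_n$.

**Theorem 4.2.** *Suppose that $p\ge s^3$ and that $n$ exceeds a constant.*

*(i) If $m\ge2$, then for every $k\ge1$,*
$$\mathcal R_n^A\ge c^k\min\Big\{(k^\nu\delta)^{k+1},\ \frac{k^{\kappa k}}n,\ 1\Big\}.$$

*(ii) If $m=1$, then $\mathcal R_n^A\ge c\min(\delta,1)^2$.*

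The factor $k^{\kappa k}$ appears in both theorems, so the difference between bounded and unbounded processes belongs to the problem and not to our estimator. Under (B), each lower bound is proved with a single covariate law, which has independent coordinates and may be revealed to the statistician.

When $\delta$ stays bounded away from zero, part (ii) rules out uniform consistency for $m=1$. For $m\ge2$, it survives in every dimension.

**Theorem 4.3.** *Let $m\ge2$. There is a constant $\delta_1$ such that, if $p\ge s^3$ and $\delta\ge\delta_1$, both $\mathcal R_n$ and $\mathcal R_n^A$ equal*
$$\exp\Big\{-\Big(\frac2\kappa\log\coth\frac b2+o(1)\Big)\frac{\log n}{\log\log n}\Big\}\qquad\text{as }n\to\infty.$$
*The upper bound holds uniformly in $p$ and without Assumption 2.3. It is obtained by estimators that do not use the covariates.*

Thus capping the number of events at any finite $m\ge2$ exactly halves the constant in the exponent.

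## 5 Applications

In this section $p\ge s^3$ and $n\to\infty$.

### 5.1 When is the usual nonparametric rate attainable?

**Corollary 5.1.** *Let $m\ge2$ and $\delta=(\log n)^{-\theta+o(1)}$ with $\theta>0$. Put $\theta'=\max(\theta-\nu,0)$. Then*
$$\mathcal R_n^A=n^{-\theta'/(\theta'+\kappa)+o(1)}.$$
*If $\theta>\nu+2\kappa\gamma$, then $\mathcal R_n\asymp n^{-2\gamma/(2\gamma+1)}$. Otherwise $\mathcal R_n=n^{-\theta'/(\theta'+\kappa)+o(1)}$.*

*Proof.* Take $k=\lfloor x\log n/\log\log n\rfloor$ with $x=1/(\theta'+\kappa)$. Then $c^k$ and $C^k$ are $n^{o(1)}$, and $k^{\kappa k}/n=n^{-\theta'x+o(1)}$. Both $(k^\nu\delta)^k$ and $(k^\nu\delta)^{k+1}$ equal $n^{-(\theta-\nu)x+o(1)}$. Theorems 4.1 and 4.2 give the first claim, the upper bound being trivial when $\theta'=0$.

For $\mathcal R_n$ we add two classical facts. First, a piecewise polynomial projection estimator has $\mathcal M_l(f)\le Cl^{-2\gamma/(2\gamma+1)}$ on Hölder balls. Second, the submodel $\beta_0=0$ gives $\mathcal R_n\ge cn^{-2\gamma/(2\gamma+1)}$. Indeed, its Kullback divergences are at most $Cn\|\alpha-\alpha'\|_2^2$, so the argument of Tsybakov (2009, Section 2.6) applies. Finally, $\theta'/(\theta'+\kappa)>2\gamma/(2\gamma+1)$ if and only if $\theta'>2\kappa\gamma$. ∎

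For example, take sub-Gaussian covariates and $\gamma=2$. With one event, the rate $n^{-4/5}$ requires $s\log p\lesssim n^{3/5}$, by Theorem 4.2(ii). With two events, the threshold for $s\log p$ is $n/(\log n)^{9+o(1)}$. With no cap, it is $n/(\log n)^{5+o(1)}$.

### 5.2 Root-$n$ estimation of the cumulative baseline function

**Corollary 5.2.** *If $m\ge2$, then $\mathcal R_n^A=O(1/n)$ if and only if $s\log p=O(n^{1-\eta})$ for some $\eta>0$. If $m=1$, then $\mathcal R_n^A=O(1/n)$ requires $s\log p=O(\sqrt n)$.*

*Proof.* Let $m\ge2$. If $\delta=O(n^{-\eta})$, apply Theorem 4.1 with a fixed $k\ge1/\eta$. If there is no such $\eta$, then $\delta\ge n^{-o(1)}$ along a subsequence. Along it, Theorem 4.2(i) gives $\liminf n\mathcal R_n^A\ge c^kk^{\kappa k}$ for every $k$, and this bound tends to infinity with $k$. The case $m=1$ follows from Theorem 4.2(ii). ∎

**Remark 5.3.** The order used in Corollary 5.1 depends on $\theta$. The choice $k=\lfloor\sqrt{\log n}\rfloor$ requires no knowledge of $s$, and gives a remainder $n^{-1+o(1)}$ whenever $\delta$ decreases polynomially. We do not determine the factors $n^{o(1)}$ in Corollary 5.1, and the constants of the procedure have not been tuned for practical use.

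## 6 Proofs

We start with a lemma on the estimator (5), from which the upper bounds follow. The lower bounds rest on three further lemmas. Proposition 3.1 is proved last.

### 6.1 Intermediate lemma: the error on the level

The size of $\mathcal S$ is binomial with success probability at least $\pi_*e^{-M}\exp(-e^M)$. Hence $\mathbb P(|\mathcal S|<cn)\le C/n$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally on $\mathcal S$, gives
$$\mathbb E\|\hat F-F\|_\infty^2\le C/n.\tag{7}$$
All factors in (2) and (6) are bounded, and both denominators are at least $\tau_*/L^2$. Therefore
$$\begin{aligned}\mathbb E\|\hat\alpha-\alpha_0\|_2^2&\le C\Big\{\max_{cn\le l\le n}\mathcal M_l(f)+\mathbb E(\hat a-a)^2+\frac1n\Big\},\\\mathbb E\|\hat A-A_0\|_\infty^2&\le C\Big\{\mathbb E(\hat a-a)^2+\frac1n\Big\}.\end{aligned}\tag{8}$$

**Lemma 6.1.** *Let $m\geq2$ and suppose that Assumptions 2.1 and 2.2 hold. Let $\mathcal G$ be generated by the individuals outside the half-sample $I$. For $i\in I$, let $(\lambda_i,P_i)$ be obtained by applying one $\mathcal G$-measurable map to $Z_i$. Assume that $\lambda_i\in[e^{-M},e^M]$, that $\deg P_i<k$, and that the coefficients of $P_i$ at $\lambda_i$ are bounded by $C^k$. Then $|\hat a-a|\le\mathcal B+W$, where*
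$$\mathcal B=\mathbb E\Big[|P_i(\Lambda_i)-\log\Lambda_i|+\frac{C^k}{k!}|\Lambda_i-\lambda_i|^{2k}\,\Big|\,\mathcal G\Big],\qquad\mathbb EW^2\le\frac{C^kk^{\kappa k}}n.$$

*Proof.* Suppose first that $m=\infty$, and put $\Phi_i=\hat\Phi_i$. If $N$ is Poisson with mean $\Lambda\le e^M$, then
$$\mathbb E(N)_l=\Lambda^l,\qquad\mathbb E(N)_l^2=\sum_{j=0}^l\binom lj^2j!\,\Lambda^{2l-j}\le4^le^{2Ml}\,l!.$$
Given $(\mathcal G,Z_i)$, the variable $\Phi_i$ thus has mean $P_i(\Lambda_i)$ and second moment at most $C^kk!$.

Suppose now that $m<\infty$. The Legendre polynomial of degree $l$ on $[0,1]$ has supremum norm $1$ and squared $L^2$ norm $1/(2l+1)$. The absolute values of its coefficients sum to $\sum_j\binom lj\binom{l+j}j\le8^l$. Expanding $\psi$ in this basis and using (4) gives
$$\|\psi\|_\infty\le C^kk!.$$

Define $\Phi_i$ like $\hat\Phi_i$, with $V_i=F(T_i\wedge\tau_*)/F(\tau_*)$ in place of $\hat V_i$. Both $V_i$ and $\hat V_i$ lie in $[0,1]$, and $|\hat V_i-V_i|\le C\|\hat F-F\|_\infty$. Hence
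$$|\Phi_i|\le C^kk!,\qquad|\hat\Phi_i-\Phi_i|\le C^kk!\,\|\hat F-F\|_\infty.\tag{9}$$
For $v\in[0,1)$ we have $\mathbb P(V_i>v\mid\mathcal G,Z_i)=e^{-\Lambda_iv}$, so that
$$\mathbb E[\Phi_i\mid\mathcal G,Z_i]=\int_0^1\psi(v)e^{-(\Lambda_i-\lambda_i)v}\,dv.$$
Expand the exponential up to degree $2k-1$. By (4), the polynomial part integrates to $P_i(\Lambda_i)$. The remainder is at most
$$C\|\psi\|_\infty\frac{|\Lambda_i-\lambda_i|^{2k}}{(2k)!}\le\frac{C^k}{k!}|\Lambda_i-\lambda_i|^{2k}.$$

In both cases, (2) gives $|\mathbb E[\Phi_i\mid\mathcal G]-a|\le\mathcal B$. Projection on $[-M,M]$ does not increase the error, so we may take
$$W=\Big|\frac1{|I|}\sum_{i\in I}\big(\Phi_i-\mathbb E[\Phi_i\mid\mathcal G]\big)\Big|+\max_{i\in I}|\hat\Phi_i-\Phi_i|.$$
The $\Phi_i$ are i.i.d. given $\mathcal G$. The moment bounds above, together with (7) and (9), give $\mathbb EW^2\le C^k(k!)^\kappa/n$. Since (9) holds pathwise, $\hat F$ need not be independent of the half-sample. ∎

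### 6.2 Proof of Theorem 4.1

By (8), it suffices to bound $\mathbb E(\hat a-a)^2$. Since $|\hat a-a|\le2M$, we may assume $\delta\le\delta_0$, after enlarging $C$.

Put $U_i=(\hat\beta-\bar\beta_0)^T\bar Z_i$. On the event of Proposition 3.1, which belongs to $\mathcal G$,
$$\mathbb E[|U_i|^k\mid\mathcal G]\le(Ck^\nu\delta)^{k/2}.$$
This follows from the $\ell_1$ bound under (B), and from the $\ell_2$ bound under (SG).

We have $|\Lambda_i-\lambda_i|\le e^M\min(1,|U_i|)$. Taylor's formula gives $|P_i(\Lambda_i)-\log\Lambda_i|\le e^{Mk}|\Lambda_i-\lambda_i|^k$. Hence $\mathcal B^2\le C^k(k^\nu\delta)^k$ on this event. Its complement contributes at most $4M^2/n$ to the risk. Lemma 6.1 completes the proof. ∎

### 6.3 Lemmas for the lower bounds

In the lower bounds we take $\tau_i=1$. An observation is then $(Z,O)$, where $O$ is the path of $N^*\wedge m$. We write $\varphi$ for the standard normal density.

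An *index model* consists of an admissible baseline function $\alpha$, a number $\varepsilon\ge0$, and a real variable $X$ with density $g$, such that
$$\mathbb EX=0,\qquad\mathbb EX^2\ge1/2,\qquad\varepsilon|X|\le b.$$
Under (B) we also require $|X|\le3$, and put $g_*=g$. Under (SG) we require $(\mathbb E|X|^l)^{1/l}\le3\sqrt l$ for $l\geq1$, and put $g_*=\varphi$.

Let $P_x$ be the law of $O$ when $N^*$ has intensity $\alpha e^{\varepsilon x}$, and let $\bar P=\int P_x\,g(x)\,dx$. The *information* of the index model is
$$\mathcal I=\chi^2\big(g(x)\,dx\,P_x(do)\ \big\|\ g_*(x)\,dx\,\bar P(do)\big).$$
The first lemma shows that an index with small information can be hidden among the covariates.

**Lemma 6.2.** *Suppose that $p\ge s^3$ and that $n$ exceeds a constant. Put $c_1=1/(6s)$ under (B) and $c_1=1/6$ under (SG). Consider two index models, labelled $j=0,1$, with cumulative baseline functions $A^{(j)}$. If*
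$$\max(\mathcal I_0,\mathcal I_1)\le c_1\delta\qquad\text{and}\qquad n\chi^2(\bar P_1\|\bar P_0)\le1/4,$$
*then $\mathcal R_n^A\ge\|A^{(1)}-A^{(0)}\|_\infty^2/8$.*

*Proof.* Let $h_j(x,o)$ be the likelihood ratio in the definition of $\mathcal I_j$. Since $O$ has law $\bar P_j$ under both measures,
$$\int h_j(x,o)\,g_{*,j}(x)\,dx=1\qquad\text{for }\bar P_j\text{-almost every }o.\tag{10}$$
For each $j$ we construct a mixture $\Pi_j$ of laws of the sample, all with baseline function $\alpha^{(j)}$. We show that it is close to $Q_j=(Q_Z\otimes\bar P_j)^{\otimes n}$, where the covariate law $Q_Z$ does not depend on $j$.

*Setting (B).* Let $J=\lfloor p/2\rfloor$. Let $Q_Z$ have independent coordinates, the first $J$ with density $g_0$ and the others with density $g_1$. Under $\Pi_j$, the covariates have law $Q_Z$ and $\beta_0=\varepsilon_je_l$. Here $e_l$ is a canonical basis vector, and $l$ is uniform among $J$ coordinates with density $g_j$. The assumptions hold for each $l$.

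Given $l$, one observation has likelihood ratio $h_j(z_l,o)$. By (10), two ratios with different $l$ have inner product $1$. Thus
$$\chi^2(\Pi_j\|Q_j)\le(1+\mathcal I_j)^n/J\le p^{1/6}/J.$$

*Setting (SG).* Let $Q_Z=\mathcal N(0,I_p)$, and take $s$ disjoint blocks of $J=\lfloor p/s\rfloor$ coordinates. Choose one coordinate uniformly and independently in each block. Let $v$ equal $s^{-1/2}$ on the chosen coordinates and zero elsewhere. Given $v$, put
$$\beta_0=\varepsilon_jv,\qquad Z=Xv+(I_p-vv^T)Z',$$
where $X\sim g_j$ and $Z'\sim\mathcal N(0,I_p)$ are independent. The assumptions hold with $B=4$, and one observation has likelihood ratio $h_j(v^Tz,o)$.

Expand $h_j$ in orthonormal Hermite polynomials of $x$. Let $w_d$ be the squared $L^2(\bar P_j)$ norm of the coefficient of degree $d$. Then $w_0=1$ by (10), and $\sum_{d\ge1}w_d=\mathcal I_j$. For two directions $v,v'$ we have $v^Tv'\in[0,1]$, and the inner product of the two likelihood ratios is
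$$\sum_{d\ge0}w_d\,(v^Tv')^d\le1+\mathcal I_j\,v^Tv'.$$
For independent $v,v'$, the variable $s\,v^Tv'$ is binomial with parameters $s$ and $1/J$. Using $s^2\le p^{2/3}$, we obtain
$$1+\chi^2(\Pi_j\|Q_j)\le\Big(1+\frac{e^{n\mathcal I_j/s}}J\Big)^s\le\exp(2p^{-1/6}).$$

*Conclusion.* In both settings $\mathrm{TV}(\Pi_j,Q_j)\to0$, uniformly in $p\ge n$. Moreover $\mathrm{TV}(Q_0,Q_1)\le\frac12(e^{1/4}-1)^{1/2}<0.27$. Thus $\mathrm{TV}(\Pi_0,\Pi_1)\le1/2$ for large $n$. The average of the risks of any estimator under the two mixtures is at least
$$\tfrac14\|A^{(1)}-A^{(0)}\|_\infty^2\,\big(1-\mathrm{TV}(\Pi_0,\Pi_1)\big).\qquad∎$$

The second lemma moves the mean of the log-intensity while barely changing the law of the events. This is where $\kappa$ enters.

**Lemma 6.3.** *Let $m\ge2$, $k\ge1$, $0<r\le b$ and $q=\tanh(r/2)$. There is a signed measure $\sigma$ on $[-r,r]$, with total mass zero and density bounded by $e^b/r$, such that*
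$$\frac{q^k}{k(k+2)}\le\int\xi\,d\sigma(\xi)\le\frac r4,\tag{11}$$
*and with the following property. Let $\mu_0$ and $\mu_1=\mu_0+\eta\sigma$ be probability measures on $[-b,b]$. Let $\bar P_j$ be the law of $O$ when $N^*$ has constant intensity $e^\xi$, with $\xi\sim\mu_j$. Then, for a constant $C_0$,*
$$\chi^2(\bar P_1\|\bar P_0)\le\eta^2(C_0r)^{2k}k^{-\kappa k}.\tag{12}$$

*Proof.* For $t\in[0,\pi]$, put $\xi(t)=\log(\cosh r+\sinh r\cos t)$. The argument of the logarithm equals $\cosh^2(r/2)\,|1+qe^{it}|^2$, so
$$\xi(t)=2\log\cosh\frac r2+2\sum_{j\ge1}\frac{(-1)^{j+1}q^j}j\cos jt.\tag{13}$$
Let $\sigma$ be the image under $\xi(\cdot)$ of
$$\frac{(-1)^{k+1}}{2\pi}\big(\cos kt-\cos(k+2)t\big)\,dt=\frac{(-1)^{k+1}}\pi\sin\big((k+1)t\big)\sin t\,dt.$$
Its total variation is at most $1$. The bound on its density follows from $|\xi'(t)|=e^{-\xi(t)}\sinh r\,\sin t$. Orthogonality of the cosines gives
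$$\int e^{j\xi}\,d\sigma=0\quad(0\le j<k),\qquad\int\xi\,d\sigma=\frac12\Big(\frac{q^k}k-\frac{q^{k+2}}{k+2}\Big),$$
and (11) follows.

With respect to intensity $1$, the likelihood of $O$ under a constant intensity $w$ is
$$\ell_w=w^Ne^{-(w-1)S},\qquad N=N^*(1)\wedge m,\qquad S=\int_0^1Y(t)\,dt\le1.$$
This is an entire function of $w$. For $w\in[e^{-b},e^b]$ and $\rho>0$, we have $\ell_w\ge ce^{-bN}$, and Cauchy's estimate gives
$$\frac{|\partial_w^k\ell_w|}{k!}\le\rho^{-k}(e^b+\rho)^Ne^{\rho+1}.$$

The measure $\sigma$ annihilates the Taylor polynomial of degree $k-1$ of $\ell_w$ at $w=1$. On its support, $|e^\xi-1|\le e^br$. With $\mathbb E_1$ denoting expectation under intensity $1$, it follows that
$$\chi^2(\bar P_1\|\bar P_0)=\eta^2\,\mathbb E_1\frac{(\int\ell_{e^\xi}\,d\sigma)^2}{\int\ell_{e^\xi}\,d\mu_0}\le C\eta^2\Big(\frac{e^br}\rho\Big)^{2k}e^{2\rho}\,\mathbb E_1\Big[\big(e^b(e^b+\rho)^2\big)^N\Big].$$
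If $m<\infty$, take $\rho=k$. The last expectation is then at most $(Ck^2)^m\le C^k$. If $m=\infty$, take $\rho=\sqrt k$. Now $N$ is Poisson with mean $1$, and the expectation is at most $\exp\{e^b(e^b+\sqrt k)^2\}\le C^k$. Both cases give (12). ∎

We use two choices of $\mu_0$, each with a scale $\varepsilon$ and a maximal amplitude $\eta_0$.

- **Uniform family.** Take $r<b$ and $\varepsilon=r/2$. Let $\mu_0$ be uniform on $[-r,r]$, and $\eta_0=e^{-b}(1-r/b)/4$.
- **Gaussian family**, used only under (SG). Take $\varepsilon$ below a small constant, with $r=\varepsilon\sqrt k\le b/2$. Let $\mu_0$ be $\mathcal N(0,\varepsilon^2)$ conditioned on $[-b/2,b/2]$, and $\eta_0=e^{-b}\varepsilon\varphi(\sqrt k)$.

For $0\le\eta\le\eta_0$, put $\mu_1=\mu_0+\eta\sigma$, $u_0=0$ and $u_1=\eta\int\xi\,d\sigma$. Define
$$\alpha^{(j)}\equiv e^{u_j},\qquad X=(\xi-u_j)/\varepsilon\quad\text{with }\xi\sim\mu_j.\tag{14}$$
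The intensity $\alpha^{(j)}e^{\varepsilon X}$ equals $e^\xi$, so the laws of $O$ are those of Lemma 6.3. The cumulative baseline functions are at distance $e^{u_1}-1\ge u_1$.

**Lemma 6.4.** *In both families, (14) defines two index models. In the uniform family, $\mathcal I_j\le C\varepsilon^2$ under (B) and $\mathcal I_j\le C$ under (SG). In the Gaussian family, $\mathcal I_j\le C\varepsilon^2$. These bounds hold for every $m\ge1$, and remain true if $\alpha^{(j)}$ is replaced by any admissible function.*

*Proof.* Consider any index model, with cumulative baseline function $A$. Stopping a process does not increase divergences. For $x,x'$ in the support of $g$, the formula for Poisson processes therefore gives
$$\chi^2(P_x\|P_{x'})\le\exp\big\{A(1)(e^{\varepsilon x}-e^{\varepsilon x'})^2e^{-\varepsilon x'}\big\}-1\le C\varepsilon^2(x-x')^2.$$
By convexity of $\chi^2$ in its second argument,
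$$1+\mathcal I=\int\frac{g^2}{g_*}(x)\big\{1+\chi^2(P_x\|\bar P)\big\}\,dx\le\int\frac{g^2}{g_*}(x)\big\{1+C\varepsilon^2(1+x^2)\big\}\,dx.\tag{15}$$

*Uniform family.* We have $|\eta\,d\sigma/d\mu_0|\le1/2$, so $\mu_1$ is a probability measure. Also $u_1\le\eta r/4\le\min(b-r,\log2)$. Hence $\alpha^{(j)}$ is admissible, and
$$\varepsilon|X|\le b,\qquad|X|\le3,\qquad\mathbb EX^2\ge\tfrac23-\tfrac1{64},\qquad g_j\le\tfrac38.$$
Both bounds follow from (15).

*Gaussian family.* On $[-r,r]$, the density of $\mu_0$ is at least $\varphi(\sqrt k)/\varepsilon$. Hence $|\eta\,d\sigma/d\mu_0|\le\varepsilon$. Moreover $t:=u_j/\varepsilon\le\eta_0\sqrt k/4\le\varepsilon$. So $X$ is a truncated normal variable, reweighted by a factor in $[1-\varepsilon,1+\varepsilon]$ and shifted by at most $\varepsilon$ to have mean zero. The conditions for an index model follow for small $\varepsilon$.

We can write $g_j(x)=\varphi(x+t)\,\omega(x+t)$, where $0\le\omega\le3$, and $|\omega-1|\le C\varepsilon$ on $[-b/(2\varepsilon),b/(2\varepsilon)]$. Then
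$$\frac{g_j(x)}{\varphi(x)}-1=\big(e^{-tx-t^2/2}-1\big)\,\omega(x+t)+\big(\omega(x+t)-1\big).$$
The first term has $L^2(\varphi)$ norm at most $3(e^{t^2}-1)^{1/2}\le C\varepsilon$. The second has norm at most $C\varepsilon$, by the Gaussian tail bound. Thus $\int g_j^2/\varphi\le1+C\varepsilon^2$. Since $g_j\le3\varphi(\cdot+t)$, we also have $\int(1+x^2)g_j^2/\varphi\le C$. Now apply (15). ∎

### 6.4 Proof of Theorem 4.2

**(i)** Put $d=\min(\delta,k^{-\nu})$. Under (B) use the uniform family, and under (SG) the Gaussian family, with $\varepsilon^2=c_2d$. In both cases $r^2$ is a fixed multiple of $c_2k^\nu d$, and $k^\nu d\le1$. For a small constant $c_2$, we therefore have $r\le b/2$. By Lemma 6.4 we also have $\mathcal I_j\le c_1\delta$. The definitions of $\eta_0$ give $\eta_0^2\ge c^kk^\nu d$.

Choose
$$\eta=\min\Big\{\eta_0,\ \frac{k^{\kappa k/2}}{2\sqrt n\,(C_0r)^k}\Big\}.$$
By (12), Lemma 6.2 applies. Using (11) and $q\ge cr$, we get
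$$\mathcal R_n^A\ge\frac{u_1^2}8\ge c^k\eta^2r^{2k}\ge c^k\min\Big\{(k^\nu d)^{k+1},\ \frac{k^{\kappa k}}n\Big\}.$$
Since $k^\nu d=\min(k^\nu\delta,1)$, this is the claim.

**(ii)** Let $\varepsilon^2=c_2\min(\delta,1)$. Let $X$ have the unperturbed density $g_0$ of the family used in (i). Put
$$H(y)=-\log\mathbb E\exp(-ye^{\varepsilon X}).$$
Index model $1$ has scale $\varepsilon$ and cumulative baseline function $A^{(1)}=H^{-1}$. Index model $0$ has the same density $g_0$, scale $0$, and $A^{(0)}(t)=t$.

In both models the first event time has survival function $e^{-t}$. As $m=1$, this means that $\bar P_0=\bar P_1$. We also have $\mathcal I_0=\chi^2(g_0\|g_*)\le\mathcal I_1$.

As $\varepsilon\to0$, the variable $e^{\varepsilon X}$ stays bounded by $e^b$ and tends to $1$ in probability. Hence $H$ tends to the identity on $[0,2]$, together with all its derivatives. So $\alpha^{(1)}\to1$ on $[0,1]$, together with all its derivatives, and $\alpha^{(1)}$ is admissible for small $c_2$. Lemma 6.4 then gives $\mathcal I_1\le C\varepsilon^2\le c_1\delta$.

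For $y\in[0,2]$, the quantity $-H''(y)$ is the variance of $e^{\varepsilon X}$ under the law tilted by $\exp(-ye^{\varepsilon X})$. The tilting density is bounded below, so $-H''(y)\ge c\varepsilon^2$. Consequently, on $[0,1]$,
$$(A^{(1)})''=-\frac{H''}{(H')^3}\circ A^{(1)}\ge c\varepsilon^2.$$
Taking the second difference at $0,\frac12,1$ shows that $\|A^{(1)}-A^{(0)}\|_\infty\ge c\varepsilon^2$. Lemma 6.2 concludes. ∎

### 6.5 Proof of Theorem 4.3

Fix $\zeta\in(0,1)$.

*Lower bound.* Use the uniform family with a fixed $r<b$ and $\eta=\eta_0$. By Lemma 6.4, $\mathcal I_j\le C\le c_1\delta$ if $\delta_1$ is large enough, and $\delta_1$ does not depend on $r$. Take
$$k=\Big\lceil\frac{(1+\zeta)\log n}{\kappa\log\log n}\Big\rceil.$$
By (12), $n\chi^2(\bar P_1\|\bar P_0)\le n^{-\zeta+o(1)}$. For large $n$, Lemma 6.2 and (11) give
$$\mathcal R_n^A\ge\frac{\eta_0^2\tanh^{2k}(r/2)}{8k^2(k+2)^2}.$$
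Take logarithms, let $n\to\infty$, and then let $\zeta\downarrow0$ and $r\uparrow b$.

*Upper bound.* Let $\lambda\in[e^{-M},e^M]$ and $r\in[b,M+1]$. With $\mathsf T_j$ the Chebyshev polynomials, put
$$P_{\lambda,r}(x)=\log\lambda+2\log\cosh\frac r2+2\sum_{j=1}^{k-1}\frac{(-1)^{j+1}\tanh^j(r/2)}j\,\mathsf T_j\Big(\frac{x/\lambda-\cosh r}{\sinh r}\Big).$$
Since $|\mathsf T_j(z)|\le(2|z|+1)^j$ for complex $z$, Cauchy's estimate bounds its coefficients at $\lambda$ by $C^k$. By (13), it approximates the logarithm on $[\lambda e^{-r},\lambda e^r]$ with error at most $C\tanh^k(r/2)$. If this interval contains the support of $\Lambda_i$, Lemma 6.1 applies with
$$\mathcal B\le C\tanh^k(r/2)+C^k/k!.\tag{16}$$

First apply (5) to $I_1$, with $\lambda=1$, $r=M$, and a fixed $k$ so large that $\mathcal B\le\zeta/2$. By Markov's inequality, the resulting estimator $\tilde a$ satisfies $\mathbb P(|\tilde a-a|>\zeta)\le C_\zeta/n$. In this step we compute $\hat F$ from $I_1$ alone. This preserves (7) and makes $\tilde a$ independent of the individuals in $I_2$.

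Next apply (5) to $I_2$, with
$$\lambda=e^{\tilde a},\qquad r=b+\zeta,\qquad k=\Big\lfloor\frac{(1-\zeta)\log n}{\kappa\log\log n}\Big\rfloor.$$
On the event $|\tilde a-a|\le\zeta$, the bound (16) holds. Therefore
$$\mathbb E(\hat a-a)^2\le C\tanh^{2k}\Big(\frac{b+\zeta}2\Big)+\frac{C^k}{(k!)^2}+\frac{C^kk^{\kappa k}}n+\frac{C_\zeta}n.$$
The last three terms decrease polynomially in $n$. So does the density estimation term in (8), for the projection estimator used in Corollary 5.1. All of them are negligible compared with the first term. Take logarithms, let $n\to\infty$, and then let $\zeta\downarrow0$. Neither step uses the covariates or Assumption 2.3. ∎

### 6.6 Proof of Proposition 3.1

We follow the localization argument of van de Geer (2008) for Lipschitz losses. Put $\bar s=s+1$. For a radius $r$ chosen below, let
$$\mathcal K=\{\Delta\in\mathbb R^{p+1}:\ |\Delta|_2\le r,\ |\Delta|_1\le4\sqrt{\bar s}\,r\}.$$
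Let $\mathcal E_n(\Delta)$ be the increment of the unpenalized criterion in (3) from $\bar\beta_0$ to $\bar\beta_0+\Delta$. Let $\mathcal E(\Delta)$ be its expectation, and $\Xi=\sup_{\mathcal K}|\mathcal E_n-\mathcal E|$.

*The empirical process.* The maps $x\mapsto G(x)-D_ix$ are $1$-Lipschitz. Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $t>0$,
$$\mathbb Ee^{t\Xi}\le\mathbb E\exp\Big(16t\sqrt{\bar s}\,r\,\Big|\frac1{|I_1|}\sum_{i\in I_1}\epsilon_i\bar Z_i\Big|_\infty\Big)\le2(p+1)\exp\Big(\frac{Ct^2\bar sr^2}n\Big).$$
The last step uses that the coordinates of $\bar Z_i$ are sub-Gaussian in both settings. Since $p\ge n$, Chernoff's bound shows that for a large constant $K$,
$$\mathbb P\big(\Xi\le\Gamma\sqrt{\bar s}\,r\big)\ge1-1/n.\tag{17}$$

*The curvature.* Put $U=\Delta^T\bar Z_1$. The function $G$ is convex, and $G''\ge c$ on $[-M-1,M+1]$. Hence
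$$\mathcal E(\Delta)=\mathbb E\big[G(\log\Lambda_1+U)-G(\log\Lambda_1)-G'(\log\Lambda_1)U\big]\ge c\,\mathbb E\big[U^2\mathbf 1\{|U|\le1\}\big].$$
In particular $\mathcal E(\Delta)\ge0$ and $\mathcal E(\Delta)\ge c(\mathbb EU^2-\mathbb EU^4)$. In both settings, $\mathbb EU^2\ge|\Delta|_2^2/2$, and $\mathbb EU^4\le Cr^4$ on $\mathcal K$. So there is a constant $c_3$ such that $\mathcal E(\Delta)\ge c_3r^2$ whenever $\Delta\in\mathcal K$, $|\Delta|_2=r$ and $r$ is below a small constant.

*Conclusion.* Take $r=4\Gamma\sqrt{\bar s}/c_3$. Then $r\le C\sqrt\delta$, which is small enough when $\delta\le\delta_0$. Since $\bar\beta_0$ has at most $\bar s$ nonzero coordinates, for $\Delta\in\mathcal K$ we have
$$|\bar\beta_0+\Delta|_1-|\bar\beta_0|_1\ge|\Delta|_1-2\sqrt{\bar s}\,r.$$
On the event in (17), the increment of the penalized criterion is therefore at least
$$\mathcal E(\Delta)+\Gamma\big(|\Delta|_1-3\sqrt{\bar s}\,r\big).$$
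This is positive if $|\Delta|_1=4\sqrt{\bar s}\,r$. By the choice of $r$, it is also positive if $|\Delta|_2=r$. It is thus positive on the whole boundary of $\mathcal K$, and convexity forces $\hat\beta-\bar\beta_0\in\mathcal K$. ∎
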